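\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}

\title{Single-Timescale Actor-Critic Has a Short Proof of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fu, Yang, and Wang that single-timescale actor-critic
with linear function approximation has $O(K^{1/2})$ regret after $K$ iterations,
and we give two independent short proofs. The first takes a few lines: the
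concentrability assumption of the theorem forces every policy to be optimal from
the evaluation distribution, so the regret is zero. The second makes no use of
this degeneracy. It replaces concentrability by a weaker condition on null sets,
and obtains the regret bound, with a smaller leading constant, from one
concentration inequality and three scalar inequalities.
\end{abstract}

\section{Introduction}

An actor-critic method \citep{konda} learns to control a Markov decision process
(MDP) by maintaining a policy, the actor, together with an estimate of its value,
the critic. In the single-timescale version, the actor moves after every Bellman
backup of the critic, so no policy is ever fully evaluated.

The main theorem of \citet[\S4]{fu} bounds the regret of this method by
$O(K^{1/2})$ when the actor and critic are linear and the backups are estimated
from samples. Its proof rests on eight lemmas. It unrolls two recursions into
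products of transition operators, collects the result into five terms, and
controls the sampling errors by changing measure inside nested infinite sums.
This prompts a question:
\begin{center}
\emph{How much of this machinery does the regret bound need?}
\end{center}

As stated, the theorem needs none of it. It assumes that the stationary
state-action distribution of the optimal policy dominates the distributions
reached by all other policies. That distribution charges only optimal actions,
so every action at a reachable state is optimal.

This observation proves the theorem but says nothing about the algorithm. We
therefore also prove the bound under weaker hypotheses, which allow suboptimal
actions. With well-conditioned features, least squares recovers the parameter of
each Bellman backup, so the critic error is small uniformly. We can then take
suprema before unrolling any recursion. The operator products and the changes of
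measure disappear, and three inequalities between real numbers remain.

\vskip5pt
\noindent\textbf{Contribution.}
First, we prove the theorem of \citet{fu} by showing that its regret vanishes
(Proposition~\ref{prop:zero}). The same argument proves the neural network
theorem in their appendix, as stated. Second, for linear function approximation
we prove an explicit regret bound that holds for every stepsize and every
comparator policy and contains no concentrability coefficient
(Theorem~\ref{thm:new}). This bound implies their theorem with the leading
constant $2(1-\gamma)^{-3}$ reduced to $\gamma(1-\gamma)^{-1}$. We do not extend
it to neural networks. Apart from textbook facts, the only result we quote is
Hoeffding's inequality for vectors.

\vskip5pt
\noindent\textbf{Related Work.}
The identity behind our first proof is a case of the performance difference
lemma of \citet{kakade}. It is known in offline reinforcement learning that
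all-policy concentrability requires the reference measure to charge every action
at reachable states; see, for example, \citet{yin}. We have not seen the
consequence recorded for a reference measure generated by an optimal policy.

The closest predecessor of our second proof is the analysis of mirror descent
modified policy iteration by \citet{geist}. Following \citet{scherrer}, they
track a Bellman residual, a shift, and a distance through operator recursions,
and the proof of \citet{fu} has the same shape. Our three steps are scalar
counterparts of these three quantities, and we claim no novelty for the
decomposition. \citet{fu} also derive a pointwise bound on the critic error, but
carry forward only its mean square. Our treatment of the actor is the classical
telescoping of exponential weights \citep{freund}, which is applied to MDPs by
\citet{agarwal} and \citet{moulin}, among others.

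More recent work studies one-step critics in tabular MDPs. For exact backups and
a constant stepsize, \citet{liu} combine the three-point and performance
difference lemmas with a monotonicity induction, and treat a general
initialization through a shifted auxiliary run. \citet{jia} use monotonicity from
a one-sided initialization, and \citet{li} treat Markovian data. \citet{chen}
show that the one-sided Bellman violation decays geometrically and bounds the
overestimation of the critic, which is a noiseless form of our Steps (i) and
(ii). They combine this with an auxiliary distribution and a weighted potential.
For a related optimistic method, \citet{moulin} avoid monotonicity by using
Pinsker's inequality and a divergence bound between occupancy measures. These
papers pursue other results, several of them for general mirror maps. Our second
proof handles sampling error and an arbitrary initial critic with no three-point
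lemma, performance difference lemma, auxiliary run, or bound on the drift of the
policies.

\vskip5pt
\noindent\textbf{Roadmap.}
The setting is fixed in \S\ref{sec:background} and \S\ref{sec:algo}, and the
results are stated in \S\ref{sec:theory}. The two proofs occupy
\S\ref{sec:first} and \S\ref{sec:second}, with two lemmas proved in
\S\ref{sec:lemmas}.

\vskip5pt
\noindent\textbf{Notation.}
We write $\mu\ll\mu'$ for absolute continuity, $\|\cdot\|_{\mu,p}$ for the
$L^p(\mu)$ norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the
Frobenius norm of a matrix. A function of the state is also regarded as a
function of the state-action pair.

\section{Background}\label{sec:background}

\subsection{Discounted MDP}

Consider an MDP with a measurable state space $\cS$, a finite action space $\cA$,
a transition kernel $P$, a reward function $r$ with $|r|\le r_{\max}$, and a
discount factor $\gamma\in[0,1)$. For a policy $\pi$ and bounded functions $f$ on
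$\cS\times\cA$ and $g$ on $\cS$, let
\[
[\pi f](s)=\sum_{a\in\cA}\pi(a\,|\,s)f(s,a),\qquad
[\PP g](s,a)=\int g(s')\,P(\mathrm ds'\,|\,s,a),\qquad
\PP^\pi f=\PP(\pi f).
\]
The Bellman evaluation operator $\TT^\pi f=(1-\gamma)r+\gamma\PP^\pi f$ is a
monotone $\gamma$-contraction. Its fixed point is the normalized action-value
function $Q^\pi$. With $V^\pi=\pi Q^\pi$, this reads
\begin{equation}\label{eq:bellman}
Q^\pi=(1-\gamma)r+\gamma\PP V^\pi .
\end{equation}
As in \citet[\S2.1]{fu}, $\pi^*$ is a policy such that $Q^*:=Q^{\pi^*}\ge Q^\pi$
everywhere, for every policy $\pi$. Given a state-action distribution $\rho$, the
law of the next pair under $\pi$ is $\rho\PP^\pi$. The stationary state-action
distribution $\rho_\pi$ satisfies $\rho_\pi\PP^\pi=\rho_\pi$, and we put
$\rho^*=\rho_{\pi^*}$.

\subsection{Actor-Critic Method}

Fix $\beta>0$ and let $\pi_0$ be the uniform policy. For $k=0,\ldots,K$, the
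method makes one exponential-weights step and one approximate backup:
\begin{equation}\label{eq:ac}
\pi_{k+1}(a\,|\,s)\propto\pi_k(a\,|\,s)\exp\bigl(Q_k(s,a)/\beta\bigr),\qquad
Q_{k+1}\approx\TT^{\pi_{k+1}}Q_k .
\end{equation}
We abbreviate $\rho_k=\rho_{\pi_k}$.

\section{Algorithm}\label{sec:algo}

We recall how Algorithm~1 of \citet{fu} implements \eqref{eq:ac}. The features
$\varphi(s,a)\in\mathbb R^d$ satisfy $\|\varphi\|\le1$. Let
$\cB\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin, and
let $\Gamma_R$ be the projection onto $\cB$. The critic is
$Q_k=\omega_k^\top\varphi$, started from any $\omega_0\in\cB$. The actor is
$\pi_k\propto\exp(\tau_k^{-1}\theta_k^\top\varphi)$ with $\tau_k^{-1}=k/\beta$.

\vskip5pt
\noindent\textbf{Actor Update.}
Set $\theta_{k+1}=(\omega_k+k\theta_k)/(k+1)$. This realizes the first half of
\eqref{eq:ac} exactly.

\vskip5pt
\noindent\textbf{Critic Update.}
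Draw two fresh batches, each of $N$ independent pairs $(s,a)\sim\rho_{k+1}$. Let
$\widehat\Sigma$ be the average of $\varphi\varphi^\top$ over the first batch.
For each pair in the second batch, draw $s'\sim P(\cdot\,|\,s,a)$ and
$a'\sim\pi_{k+1}(\cdot\,|\,s')$, and let $\widehat v$ be the average of
$\bigl((1-\gamma)r(s,a)+\gamma Q_k(s',a')\bigr)\varphi(s,a)$. Set
\[
\omega_{k+1}=\Gamma_R\bigl(\widehat\Sigma^{-1}\widehat v\bigr).
\]
If $\widehat\Sigma$ is singular, any point of $\cB$ may be used. By construction,
$\omega_k,\theta_{k+1}\in\cB$ and $|Q_k|\le R$ for all $k$.

\section{Theoretical Results}\label{sec:theory}

Fix a state-action distribution $\rho$ under which the regret is measured. The
next three assumptions are those of \citet{fu}. Conditions on the random measures
$\rho_k$ are understood to hold almost surely.

\begin{assumption}[Concentrability Coefficient]\label{as:conc}
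\leavevmode
\begin{itemize}
\item[(i)] For all $k\ge1$, we have $\rho^*\ll\rho_k$ and
$\|\mathrm d\rho^*/\mathrm d\rho_k\|_{\rho_k,2}\le\phi^*$.
\item[(ii)] For all $t\ge1$ and all policies $\pi^1,\ldots,\pi^t$, we have
$\rho\PP^{\pi^1}\cdots\PP^{\pi^t}\ll\rho^*$. Moreover,
\[
C_{\rho,\rho^*}=(1-\gamma)^2\sum_{t\ge1}t^2\gamma^tc(t)<\infty,
\quad\text{where}\quad
c(t)=\sup_{\pi^1,\ldots,\pi^t}
\Bigl\|\frac{\mathrm d(\rho\PP^{\pi^1}\cdots\PP^{\pi^t})}
{\mathrm d\rho^*}\Bigr\|_{\rho^*,\infty}.
\]
\end{itemize}
\end{assumption}

\begin{assumption}[Zero Approximation Error]\label{as:approx}
For all $\omega,\theta\in\cB$, with
$\pi\propto\exp(\tau^{-1}\theta^\top\varphi)$ at any temperature $\tau$ used by
the algorithm,
\[
\inf_{\bar\omega\in\cB}\EE_{\rho_\pi}
\bigl[\bigl(\TT^\pi(\omega^\top\varphi)-\bar\omega^\top\varphi\bigr)^2\bigr]=0 .
\]
\end{assumption}

\begin{assumption}[Well-Conditioned Feature]\label{as:feat}
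There is $\sigma^*>0$ such that
$\EE_{\rho_k}[\varphi\varphi^\top]\succeq\sigma^*I$ for all $k\ge1$.
\end{assumption}

\begin{theorem}[\citealp{fu}]\label{thm:fu}
Let Assumptions \ref{as:conc}--\ref{as:feat} hold, let $\delta\in(0,1)$, and let
$K$ be sufficiently large. Take $\beta=K^{1/2}$ and
$N=\Omega\bigl(KC_{\rho,\rho^*}^2(\phi^*/\sigma^*)^2\log^2(KN/\delta)\bigr)$.
Then, with probability at least $1-\delta$,
\[
\EE_\rho\Bigl[\sum_{k=0}^K(Q^*-Q^{\pi_{k+1}})\Bigr]
\le\bigl(2(1-\gamma)^{-3}\log|\cA|+O(1)\bigr)K^{1/2}.
\]
\end{theorem}

Our first proof of Theorem~\ref{thm:fu} is the following proposition, which is
established in \S\ref{sec:first}.

\begin{proposition}\label{prop:zero}
Suppose that a policy $\pi$ satisfies $\rho(\PP^\pi)^t\ll\rho^*$ for all
$t\ge1$. Then $\EE_\rho[Q^*-Q^\pi]=0$.
\end{proposition}

Under Assumption~\ref{as:conc}(ii), every policy qualifies, so the regret in
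Theorem~\ref{thm:fu} is zero. The neural network theorem of \citet{fu} assumes
the same absolute continuity, so its regret is zero as well.

To obtain a statement about learning, we weaken Assumption~\ref{as:conc}. The
distribution
\begin{equation}\label{eq:mu}
\mu=\sum_{t\ge1}2^{-t}\rho(\PP^{\pi_0})^t
\end{equation}
records which pairs can be reached from $\rho$ in one or more steps. Only its
null sets will matter.

\begin{assumption}[Coverage]\label{as:cover}
For all $k\ge1$, we have $\mu\ll\rho_k$.
\end{assumption}

Assumption~\ref{as:conc} implies coverage, because it gives
$\mu\ll\rho^*\ll\rho_k$. Coverage also holds in every finite MDP that is
irreducible under the uniform policy, because each $\pi_k$ charges all actions.
We need it only because Assumption~\ref{as:approx} is silent on $\rho_k$-null
sets.

\begin{theorem}\label{thm:new}
Let Assumptions \ref{as:approx}, \ref{as:feat}, and \ref{as:cover} hold. For any
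$K,N\ge1$, $\beta>0$, and $\delta\in(0,1)$, put
\[
B=\max\{R,r_{\max}\},\qquad
\varepsilon=\frac{12B}{\sigma^*}\sqrt{\frac{\log(4(K+1)/\delta)}{N}} .
\]
With probability at least $1-\delta$, every policy $\pi$ satisfies
\begin{equation}\label{eq:main}
\EE_\rho\Bigl[\sum_{k=0}^K(Q^\pi-Q^{\pi_{k+1}})\Bigr]
\le\frac{\gamma\beta\log|\cA|}{1-\gamma}
+\frac{4\gamma\bigl(R+(K+1)\varepsilon\bigr)}{(1-\gamma)^2}.
\end{equation}
\end{theorem}

In \S\ref{sec:second} we prove Theorem~\ref{thm:new} and deduce
Theorem~\ref{thm:fu} from it. The deduction uses neither the optimality of
$\pi^*$ nor the stationarity of $\rho^*$. Thus Theorem~\ref{thm:fu} remains true
if the degeneracy is removed by putting an arbitrary reference distribution in
place of $\rho^*$, or by taking $\pi^*$ to be optimal only within a class. The
following example shows that the hypotheses of Theorem~\ref{thm:new} allow
suboptimal actions.

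\begin{example}
Let $\cS=\cA=\{-1,1\}$, let the next state always be uniform, and take
$\gamma=1/2$ and $R=1$. With $X=2s+a$, put $\varphi=(1,X)/4$ and $r=X/4$. The
action $-1$ is strictly suboptimal, and coverage holds. For any $\pi$, the mean
$m$ of $X$ under $\rho_\pi$ lies in $[-1,1]$, and its variance is at least $1$.
The backup of the parameter $(u,w)\in\cB$ has parameter $(u+mw,1)/2\in\cB$, which
gives Assumption~\ref{as:approx}. The matrix
$16\,\EE_{\rho_\pi}[\varphi\varphi^\top]$ has determinant at least $1$ and trace
at most $10$, which gives Assumption~\ref{as:feat} with $\sigma^*=1/160$.
\end{example}

\section{Proof of Proposition \ref{prop:zero}}\label{sec:first}

If $\gamma=0$, then $Q^\pi=r$ for every $\pi$, so assume $\gamma>0$. Let
$M(s)=\max_aQ^*(s,a)$, and let $\Delta=M-Q^*\ge0$ be the action gap. The Bellman
optimality equation states that $Q^*=(1-\gamma)r+\gamma\PP M$.\footnote{Indeed,
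if $\bar\pi$ is greedy for $Q^*$, then
$\TT^{\bar\pi}Q^*\ge\TT^{\pi^*}Q^*=Q^*$. So the iterates $(\TT^{\bar\pi})^nQ^*$
increase to $Q^{\bar\pi}\le Q^*$, which forces $\TT^{\bar\pi}Q^*=Q^*$.}
Subtracting \eqref{eq:bellman} and iterating, we get, for every policy $\pi$,
\begin{equation}\label{eq:gap}
Q^*-Q^\pi=\gamma\PP^\pi(\Delta+Q^*-Q^\pi)
=\sum_{t\ge1}\gamma^t(\PP^\pi)^t\Delta .
\end{equation}
Apply \eqref{eq:gap} to $\pi^*$ and integrate against the stationary distribution
$\rho^*$. This gives $0=\sum_{t\ge1}\gamma^t\,\EE_{\rho^*}[\Delta]$, so
$\Delta=0$ almost everywhere under $\rho^*$. For the policy $\pi$ in the
proposition, $\Delta$ therefore vanishes almost everywhere under each
$\rho(\PP^\pi)^t$ with $t\ge1$. Integrating \eqref{eq:gap} against $\rho$ gives
$\EE_\rho[Q^*-Q^\pi]=0$. \qed

\section{Proof of Theorems \ref{thm:new} and \ref{thm:fu}}\label{sec:second}

This section is independent of \S\ref{sec:first}. Throughout it, $\sup$ denotes
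the essential supremum under $\mu$, and inequalities between functions hold
$\mu$-almost everywhere. For any policy $\pi$ and bounded functions $f$ on
$\cS\times\cA$ and $g$ on $\cS$,
\begin{equation}\label{eq:avg}
\pi f\le\sup f,\qquad \PP g\le\sup g,\qquad \EE_\rho[\PP g]\le\sup g .
\end{equation}
The first inequality holds because $\mu$ weights all actions equally. For the
other two, note that $(\rho+\mu)\PP^{\pi_0}=2\mu$ by \eqref{eq:mu}. Hence a
transition from $\rho$ or from $\mu$ almost surely avoids the $\mu$-null set
$\{g>\sup g\}$.

Put $V_k=\pi_{k+1}Q_k$, so that
$\TT^{\pi_{k+1}}Q_k=(1-\gamma)r+\gamma\PP V_k$. We need one lemma for each
update. Both are proved in \S\ref{sec:lemmas}.

\begin{lemma}[Actor]\label{lem:actor}
We have $\pi_kQ_k\le V_k$ for $0\le k\le K$, and
$\sum_{k=0}^K(Q_k-V_k)\le\beta\log|\cA|$.
\end{lemma}

\begin{lemma}[Critic]\label{lem:critic}
Under the hypotheses of Theorem~\ref{thm:new}, with probability at least
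$1-\delta$,
\begin{equation}\label{eq:critic}
\bigl|Q_{k+1}-(1-\gamma)r-\gamma\PP V_k\bigr|\le\varepsilon
\qquad\text{for }0\le k\le K .
\end{equation}
\end{lemma}

\vskip5pt
\noindent\textbf{Part 1.}
We prove \eqref{eq:main} on the event \eqref{eq:critic}. By \eqref{eq:bellman},
on this event every policy $\pi$ satisfies
\begin{equation}\label{eq:diff}
\bigl|Q_{k+1}-Q^\pi-\gamma\PP(V_k-V^\pi)\bigr|\le\varepsilon .
\end{equation}
All functions below are bounded, so all suprema are finite.

\vskip5pt
\noindent\textbf{Step (i): the critic barely decreases.}
Let $b_k=\sup(Q_k-Q_{k+1})$, so that $b_0\le2R$. For $1\le k\le K$,
Lemma~\ref{lem:actor} gives $V_{k-1}-V_k\le\pi_k(Q_{k-1}-Q_k)\le b_{k-1}$. By
\eqref{eq:critic},
\[
Q_k-Q_{k+1}\le\gamma\PP(V_{k-1}-V_k)+2\varepsilon
\le\gamma b_{k-1}+2\varepsilon .
\]
Thus $b_k\le\gamma b_{k-1}+2\varepsilon$, and so
$b_k\le2R\gamma^k+2\varepsilon/(1-\gamma)$.

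\vskip5pt
\noindent\textbf{Step (ii): the critic barely overrates the actor.}
Let $x_k=\sup(V_k-V^{\pi_{k+1}})$. By \eqref{eq:diff},
\[
V_k-V^{\pi_{k+1}}
=\pi_{k+1}(Q_k-Q_{k+1})+\pi_{k+1}(Q_{k+1}-Q^{\pi_{k+1}})
\le b_k+\varepsilon+\gamma x_k .
\]
Thus $(1-\gamma)x_k\le b_k+\varepsilon$.

\vskip5pt
\noindent\textbf{Step (iii): on average, the critic keeps up with any policy.}
Fix $\pi$ and let $F=\sum_{k=0}^K(V^\pi-V_k)$. Average the second claim of
Lemma~\ref{lem:actor} under $\pi$, shift the index by one, and apply
\eqref{eq:diff}:
\begin{align*}
F&\le\beta\log|\cA|+\pi\sum_{k=0}^K(Q^\pi-Q_k)
=\beta\log|\cA|+\pi(Q_{K+1}-Q_0)+\pi\sum_{k=0}^K(Q^\pi-Q_{k+1})\\
&\le\beta\log|\cA|+2R+(K+1)\varepsilon+\gamma\,\pi\PP F .
\end{align*}
Thus $(1-\gamma)\sup F\le\beta\log|\cA|+2R+(K+1)\varepsilon$.

\vskip5pt
Adding Steps (ii) and (iii), we obtain
\[
\sum_{k=0}^K(V^\pi-V^{\pi_{k+1}})\le\sup F+\sum_{k=0}^Kx_k
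\le\frac{1}{1-\gamma}
\Bigl(\beta\log|\cA|+2R+2(K+1)\varepsilon+\sum_{k=0}^Kb_k\Bigr),
\]
and Step (i) gives $\sum_{k=0}^Kb_k\le(2R+2(K+1)\varepsilon)/(1-\gamma)$. Since
$Q^\pi-Q^{\pi_{k+1}}=\gamma\PP(V^\pi-V^{\pi_{k+1}})$, the last inequality of
\eqref{eq:avg} yields \eqref{eq:main}. This proves Theorem~\ref{thm:new}.

\vskip5pt
\noindent\textbf{Part 2.}
Now assume the hypotheses of Theorem~\ref{thm:fu}, which imply those of
Theorem~\ref{thm:new}. A probability density has $L^2$ and $L^\infty$ norms at
least $1$. Hence $\phi^*\ge1$ and $c(t)\ge1$, and the latter gives
$C_{\rho,\rho^*}\ge\gamma(1+\gamma)/(1-\gamma)\ge\gamma$. Let
$L=\log(KN/\delta)$, and let $c_0>0$ be the constant implicit in the choice of
$N$. Then $N\ge c_0K(\gamma L/\sigma^*)^2$. For $K\ge5$ we have
$\log(4(K+1)/\delta)\le2L$ and $L\ge\log K$, so
\[
\gamma\varepsilon\le\frac{17B}{\sqrt{c_0K\log K}} .
\]
With $\pi=\pi^*$ and $\beta=K^{1/2}$, the right-hand side of \eqref{eq:main} is
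therefore at most
\[
\bigl(\gamma(1-\gamma)^{-1}\log|\cA|+o(1)\bigr)K^{1/2},
\]
where $o(1)$ tends to zero as $K\to\infty$ at a rate that depends only on
$\gamma$, $B$, and $c_0$. This proves Theorem~\ref{thm:fu}. \qed

\appendix

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:actor}}

By \eqref{eq:ac}, $\beta\log(\pi_{k+1}/\pi_k)=Q_k-Z_k$ for a function $Z_k$ of
the state alone. Average this identity over actions, first under $\pi_k$ and then
under $\pi_{k+1}$. Kullback--Leibler divergences are nonnegative, so
$\pi_kQ_k\le Z_k\le V_k$. Consequently,
\[
\sum_{k=0}^K(Q_k-V_k)\le\sum_{k=0}^K(Q_k-Z_k)
=\beta\log\frac{\pi_{K+1}}{\pi_0}\le\beta\log|\cA| ,
\]
because $\pi_0$ is uniform. \qed

\subsection{Proof of Lemma \ref{lem:critic}}

We use Hoeffding's inequality for vectors \citep[Theorem~3.5]{pinelis}: if
$X_1,\ldots,X_N$ are independent, mean-zero random vectors in a Euclidean space
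with $\|X_i\|\le b$, then for every $t>0$,
\[
\Pr\Bigl(\Bigl\|\frac1N\sum_{i=1}^NX_i\Bigr\|\ge t\Bigr)
\le2\exp\Bigl(-\frac{Nt^2}{2b^2}\Bigr).
\]

Fix $k$ and condition on everything that precedes the sampling in iteration $k$.
The infimum in Assumption~\ref{as:approx} is attained, because $\cB$ is compact.
So some $\bar\omega\in\cB$ satisfies
$\TT^{\pi_{k+1}}Q_k=\bar\omega^\top\varphi$ almost everywhere under $\rho_{k+1}$,
and hence under $\mu$ by Assumption~\ref{as:cover}. As $\|\varphi\|\le1$, it
suffices to show that $\|\omega_{k+1}-\bar\omega\|\le\varepsilon$.

Let $\Sigma=\EE_{\rho_{k+1}}[\varphi\varphi^\top]$ and
$\eta=\sqrt{8\log(4(K+1)/\delta)/N}$, so that $4B\eta/\sigma^*\le\varepsilon$.
The averages $\widehat\Sigma$ and $\widehat v$ have means $\Sigma$ and
$\Sigma\bar\omega$, and their centered summands have norms at most $2$ and $2B$,
respectively. With probability at least $1-\delta/(K+1)$, we therefore have
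\[
\|\widehat\Sigma-\Sigma\|\le\eta,\qquad
\|\widehat v-\Sigma\bar\omega\|\le B\eta .
\]
If $\eta\le\sigma^*/2$, then $\widehat\Sigma\succeq(\sigma^*/2)I$ by
Assumption~\ref{as:feat}. Since $\Gamma_R$ is nonexpansive and fixes
$\bar\omega$,
\[
\|\omega_{k+1}-\bar\omega\|
\le\bigl\|\widehat\Sigma^{-1}(\widehat v-\widehat\Sigma\bar\omega)\bigr\|
\le\frac{2}{\sigma^*}(B\eta+R\eta)\le\varepsilon .
\]
If $\eta>\sigma^*/2$, then $\varepsilon\ge2R$, and the same bound holds because
both points lie in $\cB$. A union bound over $k=0,\ldots,K$ gives
\eqref{eq:critic}. \qed

\end{document}
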